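# Minimum norm interpolation at finite width: Symmetry breaking and spherical designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical risk minimizers among shallow ReLU networks with weight decay converge, along subsequences, to minimum norm interpolants. We ask which interpolants occur as limits when there are many, and whether they share the symmetry of the data. For labels $\|x\|^{2k}$ on the unit ball, the answer depends on how the penalty scales with the width. If the width tends to infinity first, the limit is radially symmetric. In an explicit range of small penalties, no limit is radially symmetric, and the neurons align with a tight spherical design whenever one exists. They form an orthonormal basis for $\|x\|^2$, an icosahedron for $\|x\|^4$ in $\mathbb R^3$, the $E_8$ root system for $\|x\|^6$ in $\mathbb R^8$, and the shortest vectors of the Leech lattice for $\|x\|^{10}$ in $\mathbb R^{24}$.

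## 1 Introduction

Training data constrain a network only on the support of the data distribution. Park, Pelakh and Wojtowytsch [2023] describe what weight decay does elsewhere. As the width $m$ and the sample size $n$ grow and the penalty $\lambda$ vanishes slowly enough, subsequences of empirical risk minimizers converge locally uniformly to interpolants of least Barron semi-norm. Such interpolants need not be unique, and the theorem does not say which of them are limits.

One may expect symmetric data to produce symmetric limits, since the rotational average of a minimum norm interpolant of radial data is again one. However, averaging requires infinitely many neurons. We show that finite width favors the opposite outcome. Our target function $\|x\|^{2k}$ is both convex and radial, and so combines the two model problems of Park et al. There are three contributions.

1. We prove a structure theorem for its minimum norm interpolants. The neurons whose kinks pass through any given point of the ball form a cubature formula on the sphere (Section 3).
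2. We study which interpolant is selected in two scaling regimes. One gives the radial interpolant. The other always breaks the symmetry, and selects a tight spherical design if there is one (Section 2).
3. We construct data with a finite symmetry group for which symmetry is broken under the scaling conditions of Park et al. (Section 4).

### 1.1 Previous work

**Minimum norm interpolation.** Savarese et al. [2019] and Hanin [2021] describe the set of solutions in one dimension, where Boursier and Flammarion [2023] restore uniqueness by penalizing the biases. Ongie et al. [2020] and Parhi and Nowak [2021] express the semi-norm through the Radon transform. Wojtowytsch [2022] computes the radial minimizer for a bump function. Ardeshir et al. [2023] show that norm minimization can favor many directions over one, and Li et al. [2026] bound the error of minimum norm interpolants inside the ball. To our knowledge, selection among minimum norm interpolants by the width has not been studied.

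**Symmetry.** Infinite-width gradient flows preserve symmetries shared by the data and the initialization [Hajjar and Chizat, 2023]. Arjevani and Field [2019] study symmetry breaking at spurious local minima. Liang et al. [2026] obtain alignment in finitely many directions for SGD on a fixed finite data set. Our results concern global minimizers as both $m$ and $n$ diverge.

**Spherical designs.** Tight designs and the lower bound that they attain are due to Delsarte et al. [1977]. Reznick [1992] relates them to shortest representations of $\|x\|^{2k}$ as a sum of powers of linear forms. Cohn and Kumar [2007] show that they minimize a large class of pair energies when the number of points is prescribed.

**Piecewise linear approximation.** The one-dimensional asymptotics of free-knot approximation are classical [Barrow and Smith, 1978]. Safran and Shamir [2017] obtain lower bounds in higher dimension by counting linear pieces along lines. We use both ideas, after separating the neurons by direction.

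### 1.2 Preliminaries

**Conventions.** Fix integers $d\ge2$ and $k\ge1$. Let $\mu$ be the uniform distribution on the open unit ball $B\subset\mathbb R^d$, let $p$ be the density of $x_1$ under $\mu$, and let $q(x)=\|x\|^{2k}$. A *form* is a homogeneous polynomial, and $a\ll b$ means $a/b\to0$. With $\sigma(s)=\max\{s,0\}$, set

$$f_\theta(x)=b_0+\sum_{i=1}^ma_i\,\sigma(w_i\cdot x+b_i),\qquad R_{WD}(\theta)=\frac12\sum_{i=1}^m\big(a_i^2+\|w_i\|^2\big),$$

$$\widehat{\mathcal R}_{n,m,\lambda}(\theta)=\frac1{2n}\sum_{j=1}^n|f_\theta(x_j)-q(x_j)|^2+\lambda R_{WD}(\theta),$$

where the $x_j$ are iid with law $\mu$. Given $m=m_n$ and $\lambda=\lambda_n>0$, we denote by $\theta_n$ any minimizer and write $f_n=f_{\theta_n}$.

**Concepts.** The neurons $\sigma_{\omega,t}(x)=\sigma(\omega\cdot x-t)-\sigma(-t)$ extend continuously to the compact parameter space $\mathcal P=S^{d-1}\times[-\infty,\infty]$. A signed measure $\pi$ on $\mathcal P$ *represents* $f$ if $f=f(0)+\int\sigma_{\omega,t}\,d\pi$. The Barron semi-norm $[f]_{\mathcal B}$ is the least total variation $\|\pi\|$ of such a measure. An *interpolant* is a function on $\mathbb R^d$ with $[f]_{\mathcal B}<\infty$ and $f=q$ on $B$.

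The *even part* $\pi^e$ is the average of $\pi$ and its image under $(\omega,t)\mapsto(-\omega,-t)$. It determines $f$ up to an affine function. Weak convergence of representing measures implies locally uniform convergence of $f-f(0)$.

For a finite network, put $(\omega_i,t_i)=(w_i,-b_i)/\|w_i\|$, chosen arbitrarily if $w_i=0$, and

$$\pi_\theta=\sum_ia_i\|w_i\|\,\delta_{(\omega_i,t_i)},\qquad\rho_\theta=\frac1m\sum_i\delta_{(\omega_i,t_i)}.$$

Then $\pi_\theta$ represents $f_\theta$ and $\|\pi_\theta\|\le R_{WD}(\theta)$. Equality can be achieved by rescaling the neurons.

Let $\nu^0$ be the uniform distribution on $S^{d-1}$. A *cubature* is an even probability measure on $S^{d-1}$ which integrates all forms of degree $2k$ as $\nu^0$ does. Put

$$N=\binom{d+k-1}{k}.$$

A *tight design* is a set $X=-X$ of $2N$ unit vectors whose uniform distribution $\nu_X$ is a cubature. In standard terminology, this is a tight spherical $(2k+1)$-design.

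Finally, let $M^{-1}=\int\omega_1^{2k}\,d\nu^0$ and $Q=4kM$, and define

$$h(s)=\begin{cases}Ms^{2k}&|s|\le1\\ M(2k|s|-2k+1)&|s|>1,\end{cases}\qquad F_\nu(x)=\int h(\omega\cdot x)\,d\nu(\omega).$$

For each cubature $\nu$, the function $F_\nu$ is an interpolant. It is represented by $2\nu\otimes h''1_{(0,1)}dt$, which has mass $Q$. We write $F_X$ for $F_{\nu_X}$.

## 2 Selection results

Let $I=\int_{-1}^1\big(p\,(h'')^2\big)^{1/5}dt$.

**Theorem 2.1.** *Assume that $m=m_n\to\infty$ and $\lambda=\lambda_n$ satisfy*

$$\frac{\log n}{\sqrt n}\ll m^{-4}\ll\lambda\ll m^{-4+\frac4{d+4}}.\tag{1}$$

*Then almost surely, for every choice of minimizers, the following hold.*

1. *Every subsequence of $f_n$ has a further subsequence which converges locally uniformly on $\mathbb R^d$ to a minimum norm interpolant. No such limit is radially symmetric.*
2. *If a tight design exists, every such limit is $F_X$ for a tight design $X$. Along the subsequence,*
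$$\rho^e_{\theta_n}\rightharpoonup\rho_X:=\nu_X\otimes I^{-1}\big(p\,(h'')^2\big)^{1/5}dt.$$
*Moreover, $m^4\|f_n-q\|_{L^2(\mu)}^2\to N^3I^5/720$.*
3. *If no tight design exists, then $\liminf m^4\|f_n-q\|_{L^2(\mu)}^2>N^3I^5/720$.*

If the width tends to infinity before the penalty vanishes, the symmetry is preserved.

**Theorem 2.2.** *Fix $\lambda>0$ and let $m_n\to\infty$. Almost surely, $f_n$ converges locally uniformly to a deterministic, radially symmetric function $f_\lambda$. As $\lambda\to0$, we have $f_\lambda\to F_{\nu^0}$ locally uniformly.*

**Remark 2.3.** These results add to Theorem 2.1 and Corollary 3.3 of Park et al. [2023] in three ways.

1. They identify limits within an infinite-dimensional set of minimum norm interpolants.
2. They describe the networks themselves and not only their radial averages. In the presence of a tight design, they locate all but $o(m)$ of the neurons.
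3. They show that two vanishing penalties can lead to different predictions outside the data.

Condition (1) holds for example if $m=\lfloor n^{1/9}\rfloor$ and $\lambda=m^{-4+2/(d+4)}$. It lies below the range $\lambda\gg1/m$ of Park et al. Convergence persists because $q$ can be approximated with squared error $O(m^{-4})$. The proofs are given in Appendix C.

## 3 Minimum norm interpolants

### 3.1 Fields of cubatures

The statements of this section are proved in Appendix A.

**Proposition 3.1.** *The least semi-norm of an interpolant is $Q$. A measure of total variation $Q$ which represents an interpolant is non-negative and carried by $\{|t|<1\}$. Distinct cubatures $\nu$ give distinct minimum norm interpolants $F_\nu$, and $F_{\nu^0}$ is the only radially symmetric minimum norm interpolant.*

Let $\mu_{\omega,t}$ be the surface measure on $B\cap\{\omega\cdot x=t\}$, divided by the volume of $B$. It has mass $p(t)$, and $\int\mu_{\omega,t}\,dt=\mu$.

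**Proposition 3.2.** *Let $\pi\ge0$ represent an interpolant. On $\{|t|<1\}$ we have $\pi^e=h''(t)\,\gamma$ for a measure $\gamma$ with $t$-marginal $dt$. Define $\Gamma$ on $B\times S^{d-1}$ by*

$$\int G\,d\Gamma=\iint G(x,\omega)\,d\mu_{\omega,t}(x)\,d\gamma(\omega,t).$$

*Then $\Gamma=\mu(dx)\,\nu_x(d\omega)$ for a weakly continuous family of cubatures $(\nu_x)_{x\in B}$.*

The measure $\nu_x$ describes the directions of the kinks through $x$. Matching the Hessian of $q$ at $x$ imposes only conditions of second order on them. Nevertheless, non-negativity and the homogeneity of $q$ determine all moments of order $2k$. We also record that

$$\int G(\omega\cdot x)\,d\Gamma=\int_{-1}^1G\,p\,dt\qquad\text{for all Borel }G\ge0.\tag{2}$$

### 3.2 Tight designs

**Proposition 3.3.** *In the setting of Proposition 3.2, the function $\alpha(x,\omega):=\nu_x(\{\pm\omega\})$ satisfies $\alpha\le1/N$. If equality holds $\Gamma$-almost everywhere, then $\gamma=\nu_X\otimes dt$ for a tight design $X$.*

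In the following cases a tight design exists and is unique up to orthogonal transformations [Delsarte et al., 1977; Bannai and Sloane, 1981].

| Dimension | Labels | Lines $N$ | Configuration selected in Theorem 2.1 |
|---|---|---|---|
| any $d$ | $\lVert x\rVert^2$ | $d$ | orthonormal basis and its negatives |
| 2 | $\lVert x\rVert^{2k}$ | $k+1$ | regular $(2k+2)$-gon |
| 3 | $\lVert x\rVert^4$ | 6 | icosahedron |
| 7 | $\lVert x\rVert^4$ | 28 | equiangular lines |
| 8 | $\lVert x\rVert^6$ | 120 | roots of $E_8$ |
| 24 | $\lVert x\rVert^{10}$ | 98,280 | shortest vectors of the Leech lattice |

The loss of symmetry can be large. For $k=1$, the function $F_X$ is a sum of Huber functions of $d$ orthonormal coordinates. On the sphere of radius $\sqrt d$, it equals $2\sqrt d-1$ on the axes and $d$ on the diagonals.

## 4 Relating width, regularization and symmetry

Heuristically, two effects compete. Distributing $m$ neurons over $r$ equally weighted directions gives a squared error of order $r\cdot r^{-2}(m/r)^{-4}=r^3m^{-4}$, so finite width favors few directions. Weight decay removes the neurons which barely meet the ball. Once they are gone, the values on $B$ determine the whole function (Lemma A.1), which favors radial symmetry. The upper bound in (1) makes the second effect negligible.

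For a finite symmetry group, this upper bound can be removed. Let $d=2$ and $k=1$. For $j=0,\dots,7$, let $v_j$ and $u_j$ be the unit vectors at angles $45^\circ j$ and $45^\circ j+22.5^\circ$. Let $X_0$ and $X_1$ be the squares formed by the $v_j$ with even and odd index, and put $G_t(x)=\sum_j\sigma(v_j\cdot x-t)$. The data distribution and target

$$\mu'=\frac12\mu+\frac1{32}\sum_{j=0}^7(\delta_{8u_j}+\delta_{9u_j}),\qquad f^*=\frac{F_{X_0}+F_{X_1}}2+G_2+G_3$$

have the symmetries of a regular octagon, and $f^*=q$ on $B$.

**Theorem 4.1.** *Replace $(\mu,q)$ by $(\mu',f^*)$ in the empirical risk, and assume that $\log n/\sqrt n\ll m^{-4}\ll\lambda\ll1$. Almost surely, no locally uniform subsequential limit of $f_n$ is invariant under rotation by $45^\circ$.*

The choice $m=\lfloor n^{1/9}\rfloor$, $\lambda=m^{-1/2}$ satisfies both these conditions and those of Park et al. [2023, Theorem 2.1].

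## 5 Conclusion

The semi-norm alone does not determine how risk minimizers extrapolate. When it has many minimizers, the width can decide between them even as it tends to infinity, and the result can be less symmetric than the data. Three questions are left open.

1. For radial data, we do not locate the transition between the regimes of Theorems 2.1 and 2.2.
2. If no tight design exists, we prove symmetry breaking but do not identify the limit.
3. All statements concern global minimizers. We make no claim that a training algorithm finds them.

# Appendix

## A The structure of minimum norm interpolants

Let $\eta\in C_c^\infty(-R,R)$ be even. By the Paley–Wiener and Fourier slice theorems, $\hat u(\xi)=\hat\eta(\|\xi\|)$ defines a function $u\in C_c^\infty(B_R)$ whose integral over $\{\omega\cdot x=t\}$ is $\eta(t)$. If $P$ is a form of degree $l\ge2$, the corresponding integral of $P(\partial)u$ is $P(\omega)\eta^{(l)}(t)$. Hence, if $\pi$ represents $f$,

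$$\int f\,P(\partial)u\,dx=\int P(\omega)\,\eta^{(l-2)}(t)\,d\pi.\tag{3}$$

Take $R=1$ and $P(\partial)=\Delta$, and subtract the same identity for $F_{\nu^0}$. This gives

$$\int\eta(t)\,d\pi=\int_{-1}^1\eta\,h''\,dt+\int_B(f-q)\,\Delta u\,dx.\tag{4}$$

**Lemma A.1.** *If $\pi$ is carried by $\{|t|\le r\}$ and represents a function which is affine on $B_R$ for some $R>r$, then $\pi^e=0$.*

*Proof.* For $j\ge0$ with $j+l$ even, choose $\eta(t)=t^{j+l-2}$ near $[-r,r]$. Then (3) gives $\int P(\omega)t^j\,d\pi=0$. Since $\|\omega\|=1$, this also covers forms of degree $0$ and $1$. Thus $\pi$ annihilates all even polynomials in $(\omega,t)$, and these are dense among the even continuous functions. ∎

**Lemma A.2.** *If $\pi$ represents $f$, then $\pi^+(\{|t|<1\})\ge Q-C\|f-q\|_{L^2(\mu)}^{2/(d+4)}$, where $C=C(d,k)$.*

*Proof.* For $\delta\in(0,1/2)$, take an even $\eta\in C_c^\infty(-1,1)$ with $0\le\eta\le1$, $\eta=1$ on $[-1+\delta,1-\delta]$, and $|\eta^{(j)}|\le C_j\delta^{-j}$. Then $|\hat\eta(s)|\le C_j\delta^{1-j}|s|^{-j}$ for $j\ge1$, so

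$$\|\Delta u\|_{L^2}^2=C\int_0^\infty s^{d+3}|\hat\eta(s)|^2ds\le C\delta^{-(d+2)}.$$

With $\varepsilon=\|f-q\|_{L^2(\mu)}$, identity (4) yields $\pi^+(\{|t|<1\})\ge Q-C\delta-C\varepsilon\delta^{-(d+2)/2}$. Choose $\delta=\varepsilon^{2/(d+4)}$, or let $\delta\to0$ if $\varepsilon=0$. If $\varepsilon^{2/(d+4)}\ge1/2$, the claim holds with $C=2Q$. ∎

*Proof of Proposition 3.1.* The first two claims follow from Lemma A.2 and $[F_\nu]_{\mathcal B}\le Q$. By Lemma A.1 with $R=2$, the function $F_\nu$ determines $\nu$.

Let $f$ be a radial minimum norm interpolant and $\pi$ an optimal measure. Lemma A.1, applied to $\pi$ minus a rotated copy, shows that $\pi^e$ is rotation invariant. Its $t$-marginal is $h''dt$ by (4), so $\pi^e=\nu^0\otimes h''dt$. Hence $f-F_{\nu^0}$ is affine, and it vanishes on $B$. ∎

*Proof of Proposition 3.2.* **Step 1. Raising the degree.** The claim about the marginal follows from (4). The function

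$$g(x)=2\int_{\{0<t<1\}}\sigma(\omega\cdot x-t)\,h''(t)\,d\gamma$$

differs from $q$ on $B$ by an affine function. Both $g$ and $q$ are $o(\|x\|)$ at the origin, so $g=q$ on $B$. We claim that

$$q(x)=4kM\int_{\{0<t<1\}}\sigma(\omega\cdot x-t)^{2k-1}\,d\gamma\qquad\text{for }x\in B.\tag{5}$$

For $k=1$, this is the identity $g=q$. For $k\ge2$ and $t>0$, the substitution $r=1/y$ gives

$$\int_0^1\sigma(rs-t)\,\frac{(1-r)^{2k-3}}{r^{2k}}\,dr=\int_1^\infty\sigma(s-ty)(y-1)^{2k-3}dy=\frac{\sigma(s-t)^{2k-1}}{(2k-1)(2k-2)\,t^{2k-2}}.$$

Integrate $g(rx)=r^{2k}q(x)$ against $r^{-2k}(1-r)^{2k-3}dr$. Tonelli's theorem applies because $\gamma\ge0$, and (5) follows from $h''(t)=2k(2k-1)Mt^{2k-2}$.

**Step 2. The cubature property.** Let $P$ be a form of degree $2k$, and apply $P(\partial)$ to (5) in the sense of distributions. As $\gamma$ is even, we find that the measure $\int P(\omega)\mu_{\omega,t}\,d\gamma$ on $B$ depends only on $P$ and $q$. We may therefore compute it for the interpolant $F_{\nu^0}$, where $\gamma=\nu^0\otimes dt$:

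$$\int P(\omega)\,\mu_{\omega,t}\,d\gamma=\Big(\int P\,d\nu^0\Big)\mu.$$

The choice $P=\|\omega\|^{2k}$ shows that $\Gamma$ has first marginal $\mu$. The other choices show that its conditional measures $\nu_x$, which are even, are cubatures for almost every $x$.

**Step 3. Continuity.** Let $P$ be a form of any even degree $2l\ge2$. In $B$ we have $\Delta^l(P(\omega)\mu_{\omega,t})=P(\partial)\mu_{\omega,t}$. Integrating against $\gamma$ gives

$$\Delta^l\int P\,d\nu_x=P(\partial)1=0.$$

By elliptic regularity, $x\mapsto\int P\,d\nu_x$ has a smooth version. Even forms are dense among the even continuous functions on the sphere, so $x\mapsto\nu_x$ has a weakly continuous version. All its values are cubatures, since cubatures form a closed set. ∎

*Proof of Proposition 3.3.* **Step 1. The bound.** We use the classical reproducing kernel argument. The forms of degree $k$ make up an $N$-dimensional, rotation invariant subspace of $L^2(\nu^0)$. Its reproducing kernel is $Z(v\cdot\omega)$ for a polynomial $Z$ with $Z(1)=|Z(-1)|=N$. For a cubature $\nu$,

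$$N=\int Z(v\cdot\omega)^2\,d\nu^0=\int Z(v\cdot\omega)^2\,d\nu\ge N^2\nu(\{\pm v\}).$$

In the case of equality, $Z(v\cdot\omega)=0$ on the rest of the support.

**Step 2. A field of designs.** Suppose that $\alpha=1/N$ almost everywhere. For almost every $x$, the measure $\nu_x$ is then uniform on a tight design $X(x)$ with inner products in the finite set $\mathcal Z=\{\pm1\}\cup\{Z=0\}$. The points of these designs are uniformly separated. By continuity, the same description holds for all $x\in B$, and the points of $X(x)$ move continuously.

Thus the support of $\Gamma$ in $B\times S^{d-1}$ is $\{(x,\omega):\omega\in X(x)\}$. By the definition of $\Gamma$, it is also $\{(x,\omega):(\omega,\omega\cdot x)\in\operatorname{supp}\gamma\}$. Consequently,

$$v\in X(x),\quad y\in B,\quad v\cdot y=v\cdot x\qquad\Longrightarrow\qquad v\in X(y).\tag{6}$$

**Step 3. The field is constant.** Let $v(x)\in X(x)$ be a continuous branch near $x_0$. The support of a cubature spans $\mathbb R^d$, so we can complete $v(x_0)$ to a basis by $v_2,\dots,v_d\in X(x_0)$. For $x$ near $x_0$, the hyperplane through $x$ normal to $v(x)$ meets the hyperplane through $x_0$ normal to $v_j$ inside $B$. By (6), $v(x)\cdot v_j\in\mathcal Z$.

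By continuity, these $d-1$ inner products are constant near $x_0$. They leave at most two choices for the unit vector $v(x)$, so $v$ is constant near $x_0$. Hence $X(x)\equiv X$ on $B$. Pushing $\Gamma=\mu\otimes\nu_X$ forward under $(x,\omega)\mapsto(\omega,\omega\cdot x)$ gives $p\,\gamma=\nu_X\otimes p\,dt$. ∎

## B The cost of finite width

**Lemma B.1 (Lower bound).** *Let $f_n=f_{\theta_n}$ be any networks of widths $m=m_n\to\infty$. Assume that $f_n\to q$ in $L^2(\mu)$ and that the measures $\pi_{\theta_n}$ are bounded and converge weakly to some $\pi\ge0$. Define $\Gamma$ and $\alpha$ from $\pi$ as in Section 3, and let*

$$W(x,\omega)=h''(\omega\cdot x)^{2/5}\,p(\omega\cdot x)^{-4/5}\,\alpha(x,\omega)^{-3/5}\in[0,\infty].$$

*Then for every even continuous $\zeta:\mathcal P\to(0,\infty)$,*

$$\liminf_{n\to\infty}\Big(720\,m^4\|f_n-q\|^2_{L^2(\mu)}+4\int\zeta^5d\rho_{\theta_n}\Big)\ge5\int\zeta(\omega,\omega\cdot x)^4\,W\,d\Gamma.\tag{7}$$

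By (2), $h''(\omega\cdot x)>0$ almost everywhere, so $W$ is well defined. Optimizing over constant $\zeta$ and using $\alpha\le1/N$ and (2), we obtain

$$720\liminf_{n\to\infty}m^4\|f_n-q\|_{L^2(\mu)}^2\ge\Big(\int W\,d\Gamma\Big)^5\ge N^3I^5.\tag{8}$$

The last inequality is strict unless $\alpha=1/N$ almost everywhere.

*Proof.* **Step 1. Separating directions.** Fix an even $\phi\in C^\infty(S^{d-1};[0,1])$ and a radial $\chi\in C_c^\infty(\mathbb R^d;[0,1])$ equal to $1$ near the origin. Let $T_\phi$ be the Fourier multiplier with symbol $\phi(\xi/\|\xi\|)(1-\chi(\xi))$. It annihilates polynomials. On a ridge function with direction $\omega$, a smooth multiplier acts through its restriction to the line $\mathbb R\omega$. Thus

$$T_\phi f_n=f_n^\phi-\chi(D)f_n^\phi,\qquad\text{where }f_n^\phi=\int\phi(\omega)\,\sigma_{\omega,t}\,d\pi_{\theta_n}.$$

With $e_n=f_n-q$, it follows that

$$T_\phi(1_Be_n)=f_n^\phi-s_n,\qquad s_n:=\chi(D)f_n^\phi+T_\phi(1_{B^c}e_n).$$

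Away from the origin, the kernel of $T_\phi$ is smooth and all its derivatives decay rapidly [Stein, 1993, Chapter VI, §4]. Also, $|f_n^\phi|+|e_n|\le C(1+\|x\|)^{2k}$ uniformly in $n$. Hence $s_n$ is bounded in $C^3$ on compact subsets of $B$.

By Plancherel's theorem, $f_n^\phi-s_n\to0$ in $L^2$. Therefore $s_n\to\int\phi\,\sigma_{\omega,t}\,d\pi$ in $C^2_{loc}(B)$. For a unit vector $v$, Proposition 3.2 now gives

$$\partial_v^2s_n\to c,\qquad c(x)=\int\phi(\omega)(\omega\cdot v)^2h''(\omega\cdot x)\,d\nu_x(\omega),$$

locally uniformly in $B$.

**Step 2. Counting kinks.** If $s$ is $C^2$ and $l$ is affine on an interval $J$, then

$$720\int_J|s-l|^2\ge|J|^5\min_J|s''|^2.$$

Indeed, for $J=[0,1]$ and $w=y^2(1-y)^2$ we have $\int(s-l)w''=\int s''w$, $\int w=1/30$ and $\int(w'')^2=4/5$. The claim follows by Cauchy–Schwarz and scaling.

Let $K\Subset B$ be an open cube of side $\tau$ with an edge parallel to $v$, and let $L$ be a segment which traverses $K$ in direction $v$. Let $j_L$ count the indices $i$ with $\phi(\omega_i)\ne0$ whose hyperplane crosses $L$ transversally. Then $f_n^\phi$ has at most $j_L+1$ affine pieces on $L$. With $c_K=\inf_K|\partial_v^2s_n|$, Jensen's inequality gives

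$$720\int_L|f_n^\phi-s_n|^2\ge c_K^2\,\tau^5(j_L+1)^{-4}.$$

By the inequality of arithmetic and geometric means, for each $z_K\ge0$,

$$720\,m^4\int_L|f_n^\phi-s_n|^2+4z_K^5\,\frac{j_L+1}m\ge5z_K^4\,c_K^{2/5}\,\tau.$$

We integrate over $L$. The integral of $j_L$ is at most the total area of the relevant hyperplanes in $K$. Given a continuous $z:B\to[0,\infty)$, take $z_K=\inf_Kz$ and sum over finitely many disjoint cubes. Let $n\to\infty$, and then let the cubes shrink and fill $B$. We obtain

$$\liminf_{n\to\infty}\Big(720\,m^4\|T_\phi(1_Be_n)\|^2_{L^2(\mu)}+\frac4m\sum_{i:\,\phi(\omega_i)\ne0}\int z^5d\mu_{\omega_i,t_i}\Big)\ge5\int z^4c^{2/5}d\mu.\tag{9}$$

**Step 3. Summing over directions.** Fix $\varepsilon\in(0,1)$. Let $E_1,\dots,E_r$ be disjoint, compact, symmetric subsets of the sphere such that $|\omega\cdot\omega'|>1-\varepsilon$ for any two points of the same set. Choose even cutoffs $\phi_\ell$, equal to $1$ on $E_\ell$, whose supports are disjoint and have the same property. Pick $v_\ell\in E_\ell$, and let $c_\ell$ be the function $c$ associated with $(\phi_\ell,v_\ell)$. Put

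$$z(x,\omega)=\zeta(\omega,\omega\cdot x)\,p(\omega\cdot x)^{-1/5},\qquad z_\ell(x)=\min_{\omega\in\operatorname{supp}\phi_\ell}z(x,\omega).$$

If $\phi_\ell(\omega_i)\ne0$, then $\int z_\ell^5\,d\mu_{\omega_i,t_i}\le\zeta(\omega_i,t_i)^5$. By Plancherel's theorem,

$$\sum_\ell\|T_{\phi_\ell}(1_Be_n)\|^2_{L^2(\mu)}\le\|e_n\|^2_{L^2(\mu)}.$$

Summing (9), we see that the left side of (7) is at least $5\sum_\ell\int z_\ell^4c_\ell^{2/5}d\mu$.

Let $D(\omega)=\{\omega':|\omega\cdot\omega'|\ge1-\varepsilon\}$, and define

$$z^\varepsilon(x,\omega)=\min_{D(\omega)}z(x,\cdot),\qquad A^\varepsilon(x,\omega)=\int_{D(\omega)}h''(\omega'\cdot x)\,d\nu_x(\omega').$$

For $\omega\in E_\ell$ we have $z_\ell\ge z^\varepsilon$ and $c_\ell\le A^\varepsilon$. Moreover, $c_\ell\ge(1-\varepsilon)^2\int_{E_\ell}h''(\omega\cdot x)\,d\nu_x$. Writing $c_\ell^{2/5}=c_\ell\,c_\ell^{-3/5}$ where $c_\ell>0$, we find

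$$\sum_\ell\int z_\ell^4c_\ell^{2/5}d\mu\ge(1-\varepsilon)^2\int_{B\times\bigcup E_\ell}(z^\varepsilon)^4(A^\varepsilon)^{-3/5}\,h''(\omega\cdot x)\,d\Gamma.$$

By inner regularity, we can let $\bigcup E_\ell$ increase to a set of full measure. As $\varepsilon\downarrow0$, we have $z^\varepsilon\uparrow z$ and $A^\varepsilon\downarrow h''(\omega\cdot x)\,\alpha$. Monotone convergence yields (7). ∎

**Lemma B.2 (Upper bound).** *Let $\sum_{j=1}^r\frac{\beta_j}2(\delta_{v_j}+\delta_{-v_j})$ be a cubature with pairwise non-parallel $v_j$, and let $E=r^4I^5\sum_j\beta_j^2/720$. For large $m$ there is a convex, piecewise linear $g_m$, equal to $h$ outside $(-1,1)$, such that $\tilde f_m(x)=\sum_j\beta_j\,g_m(v_j\cdot x)$ satisfies*

$$\|\tilde f_m-q\|_{L^2(\mu)}^2\le(E+o(1))\,m^{-4}.$$

*The function $\tilde f_m$ is a network of width $m$ with non-negative outer weights, directions $\pm v_j$, offsets in $[-1,1]$, and $R_{WD}=Q$.*

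For a tight design, $E=N^3I^5/720$.

*Proof.* Fix a continuous, positive probability density $\varrho$ on $[-1,1]$ and a function $\chi\in C_c^\infty((-1,1)\setminus\{0\})$. Let $s=\lfloor m/r\rfloor-2$, and divide $[-1,1]$ into $s$ cells of equal $\varrho$-mass. Let $g_m$ interpolate $h-s^{-2}\chi$ linearly on these cells and equal $h$ outside.

For large $s$, the function $h-s^{-2}\chi$ is convex, and hence so is $g_m$. Splitting $g_m$ at a minimum point writes it as a constant plus at most $s+2$ neurons, whose weights are non-negative and sum to $2h'(1)=Q$.

Let $\tau(t)\in[0,1]$ be the relative position of $t$ in its cell. Uniformly on $[-1,1]$,

$$s^2(g_m-h)=\frac{h''}{2\varrho^2}\Big(\tau(1-\tau)-\frac16\Big)+\Big(\frac{h''}{12\varrho^2}-\chi\Big)+o(1).$$

Call the first term $\psi_s$. It tends weakly to $0$ in $L^2(-1,1)$, and

$$\int\psi_s^2\,p\,dt\to\frac1{720}\int p\,(h'')^2\varrho^{-4}dt.$$

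For $i\ne j$, the pair $(v_i\cdot x,v_j\cdot x)$ has a bounded density, which is the kernel of a compact operator. Hence $\int\psi_s(v_i\cdot x)\psi_s(v_j\cdot x)\,d\mu\to0$.

Choosing $\varrho$ proportional to $(p\,(h'')^2)^{1/5}+\delta$ gives $\int p\,(h'')^2\varrho^{-4}\le(I+2\delta)^4I$. We can then choose $\chi$ so that the second term is arbitrarily small in $L^2(p\,dt)$. A diagonal argument completes the proof. ∎

## C Proofs of the selection theorems

On bounded data, the class $\{f:[f]_{\mathcal B}\le A,\ |f(0)|\le A\}$ has Rademacher complexity $O(n^{-1/2})$ [Park et al., 2023, Appendix D]. Combine this with the contraction inequality, McDiarmid's inequality and the Borel–Cantelli lemma. Almost surely, for every $A\in\mathbb N$, the empirical and population squared errors then differ by $O(\log n/\sqrt n)$ uniformly on this class.

We work on this event. It applies to $f_n$ as soon as $R_{WD}(\theta_n)$ and the empirical error are bounded, since $f_n$ is $R_{WD}(\theta_n)$-Lipschitz and so $f_n(0)$ is bounded too.

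*Proof of Theorem 2.1.* **Step 1. Risk bound.** A finitely supported cubature exists by Carathéodory's theorem. We take a tight design if there is one. Comparison with the network of Lemma B.2 gives

$$\widehat{\mathcal R}_{n,m,\lambda}(\theta_n)\le\tfrac12(E+o(1))\,m^{-4}+\lambda Q.$$

As $m^{-4}\ll\lambda$, we have $R_{WD}(\theta_n)\le Q+o(1)$. We may therefore replace the empirical error by the population error at a cost of $o(m^{-4})$. Put $Y_n=m^2\|f_n-q\|_{L^2(\mu)}$. Bounding $R_{WD}(\theta_n)$ from below by Lemma A.2, we obtain

$$Y_n^2\le E+o(1)+2C\lambda\,m^{4-\frac4{d+4}}\,Y_n^{\frac2{d+4}}.$$

By (1), this implies $\limsup Y_n^2\le E$.

**Step 2. Limits.** Every subsequence has a further subsequence along which $\pi_{\theta_n}\rightharpoonup\pi$ with $\|\pi\|\le Q$. Along it, $f_n$ converges locally uniformly to an interpolant $f$ represented by $\pi$. By Proposition 3.1, $f$ has minimum norm, and $\pi$ is non-negative and carried by $\{|t|<1\}$. With $J=\int W\,d\Gamma$, inequality (8) gives

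$$N^3I^5\le J^5\le720\liminf Y_n^2\le720E.\tag{10}$$

If $f$ were radial, then $\gamma=\nu^0\otimes dt$ by the proof of Proposition 3.1. This would give $\alpha=0$ and $J=\infty$, contradicting (10). Part 1 follows.

If no tight design exists, the first inequality in (10) is strict by Proposition 3.3. Applying this to a subsequence which realizes $\liminf Y_n$ proves part 3.

If a tight design exists, then $720E=N^3I^5$ and equality holds throughout (10). By Proposition 3.3, $\pi^e=\nu_X\otimes h''dt$ for a tight design $X$. Thus $f-F_X$ is affine and vanishes on $B$, so $f=F_X$. As the subsequence was arbitrary, $720Y_n^2\to N^3I^5$.

**Step 3. Distribution of the neurons.** Remain in the last case. Let $\varphi$ be even and continuous on $\mathcal P$, and use $\zeta=J(1+\delta\varphi)$ in (7) for small $\delta>0$. After division by $J^5$,

$$1+4\liminf_{n\to\infty}\int(1+\delta\varphi)^5d\rho_{\theta_n}\ge5\int(1+\delta\varphi)^4d\rho_X.$$

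The terms of first order in $\delta$ give $\liminf\int\varphi\,d\rho_{\theta_n}\ge\int\varphi\,d\rho_X$. The same holds for $-\varphi$, so $\rho^e_{\theta_n}\rightharpoonup\rho_X$. Since $F_X$ determines $X$, this convergence holds along any subsequence with $f_n\to F_X$. ∎

*Proof of Theorem 2.2.* **Step 1. Uniqueness at infinite width.** By weak compactness, the convex functional

$$\mathcal J_\lambda(c,\pi)=\frac12\Big\|c+\int\sigma_{\omega,t}\,d\pi-q\Big\|^2_{L^2(\mu)}+\lambda\|\pi\|$$

has minimizers. By strict convexity of the squared norm, they all have the same residual $e=q-f$ on $B$. Rotating a minimizer gives another one, so $e$ is radial.

Let $\psi(\omega,t)=\int e\,\sigma_{\omega,t}\,d\mu$. Variation by a point mass shows that $|\psi|\le\lambda$, and variation by scaling shows that $\int\psi\,d\pi=\lambda\|\pi\|$. Hence every minimizing $\pi$ is carried by $\{|\psi|=\lambda\}$. For $|t|\ge1$, the neuron $\sigma_{\omega,t}$ is linear on $B$, so $\psi(\omega,t)=0$. By continuity, $\{|\psi|=\lambda\}\subset\{|t|\le r\}$ for some $r<1$.

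Lemma A.1 with $R=1$ now shows that any two minimizers define functions whose difference is affine on $\mathbb R^d$. It vanishes on $B$, so they define the same function $f_\lambda$. In particular, $f_\lambda$ is radial.

**Step 2. Convergence.** Approximate a minimizing $\pi$ weakly by measures with $m$ atoms and no larger total variation. This gives $\limsup\widehat{\mathcal R}_{n,m,\lambda}(\theta_n)\le\min\mathcal J_\lambda$. Thus $(f_n(0),\pi_{\theta_n})$ is bounded, and each of its limit points minimizes $\mathcal J_\lambda$ by lower semi-continuity. Hence $f_n\to f_\lambda$.

Finally, $\min\mathcal J_\lambda\le\lambda Q$, so $[f_\lambda]_{\mathcal B}\le Q$ and $\|f_\lambda-q\|^2_{L^2(\mu)}\le2\lambda Q$. As $\lambda\to0$, the family $f_\lambda$ is therefore precompact, and every limit point is a radial minimum norm interpolant. It equals $F_{\nu^0}$ by Proposition 3.1. ∎

*Proof of Theorem 4.1.* **Step 1. A dual certificate.** Let $\kappa=\sin22.5^\circ$, so that $8\kappa>3$, and define

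$$L(f)=\kappa\sum_{j=0}^7\big(f(9u_j)-f(8u_j)\big).$$

Grouping antipodal points and writing $s_j=|\omega\cdot u_j|$, we find

$$0\le L(\sigma_{\omega,t})=\kappa\sum_{j=0}^3\big(\sigma(9s_j-|t|)-\sigma(8s_j-|t|)\big)\le\kappa\sum_{j=0}^3s_j=\max_i\,\omega\cdot v_i\le1.$$

The value is $1$ if $\omega=v_i$ and $|t|\le3$, and it is $0$ if $|t|\ge9$. Hence

$$R_{WD}(\theta)-L(f_\theta)\ge\|\pi_\theta^-\|+\pi_\theta^+(\{|t|\ge9\}).\tag{11}$$

Put $y(8u_j)=f^*(8u_j)+32\kappa\lambda$ and $y(9u_j)=f^*(9u_j)-32\kappa\lambda$. After completing squares, the regularized population risk equals, up to a term independent of $\theta$,

$$\frac14\|f_\theta-q\|^2_{L^2(\mu)}+\frac1{64}\sum_z|f_\theta(z)-y(z)|^2+\lambda\big(R_{WD}(\theta)-L(f_\theta)\big),\tag{12}$$

where $z$ runs over the sixteen atoms of $\mu'$.

**Step 2. A competitor.** Let $\tilde f_{m-16}$ be the network of Lemma B.2 for the tight design $X_0$. At $z=Ru_j$ with $R\in\{8,9\}$,

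$$\tilde f_{m-16}(z)=F_{X_0}(z)=F_{X_1}(z)=R/\kappa-2,\qquad G_t(z)=R/\kappa-4t.$$

As functions of $R\in\{8,9\}$, the values of $G_2$ and $G_3$ are linearly independent. Hence there are $c_2,c_3=1+O(\lambda)$ such that $\tilde f_{m-16}+c_2G_2+c_3G_3$ equals $y$ at all atoms. For small $\lambda$, all its neurons have non-negative weight and satisfy $L(\sigma_{\omega,t})=1$. The last two terms of (12) thus vanish for this network.

**Step 3. Conclusion.** The competitor has regularized risk $O(\lambda)$, so $R_{WD}(\theta_n)$ is bounded. Comparing the values of (12) gives

$$\frac14\|f_n-q\|^2_{L^2(\mu)}+\lambda\big(R_{WD}(\theta_n)-L(f_n)\big)\le\frac14\Big(\frac{N^3I^5}{720}+o(1)\Big)m^{-4}.$$

Let $f$ be a subsequential limit, and pass to a further subsequence with $\pi_{\theta_n}\rightharpoonup\pi$. Since $m^{-4}\ll\lambda$, inequality (11) shows that $\pi$ is non-negative and carried by $\{|t|\le9\}$. Equality holds in (8), so Proposition 3.3 gives $\pi^e=\nu_X\otimes h''dt$ on $\{|t|<1\}$ for a set $X$ of four points.

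If $f$ were invariant under rotation by $45^\circ$, then so would be $\pi^e$, by Lemma A.1 with $R=10$. A set of four points on the circle does not have this invariance. ∎
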